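# Minimax Rates for Bounds on Potential Outcomes Under a Margin Budget

Claude

*Autonomous unpublished manuscript*

## Abstract

Learned bounds on potential outcomes are often made reliable by widening them with a margin. For kernel bounds with a constant margin, the known guarantee on false coverage decays as $n^{-1/2}$ and depends on the order-2 Rényi divergence between the population and the treatment group. We ask how far this can be improved when the margin may vary and only its $L_p$ norm is limited. For known propensity scores, we determine the minimax expected excess false coverage rate over bounded feature maps and arbitrary outcome distributions, up to constants depending only on $p$. For $p\le2$ the rate is $1/n$, even under misspecification, and the relevant divergence has order $1+p/2$. For $p>2$ the order stays at 2 and the rate deteriorates, reaching $n^{-1/2}$ at $p=\infty$. The lower bounds hold for every atomless covariate distribution and every propensity score with overlap, once the margin is small and the sample is large. The matching estimator is randomized and is not computationally efficient.

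## 1. Introduction

A physician choosing a treatment may only need to know whether a patient's outcome will stay in a safe range. Makar, Johansson, Guttag and Sontag (2020) address this problem by learning simple functions that bound each potential outcome from below and above. They then move both bounds outwards by a margin $\gamma$, which is the same for every patient.

Their analysis explains what this margin buys. Suppose that features have norm at most $r$ and coefficients have norm at most $A$, and let $k=(rA/\gamma)^2$. Apart from logarithms and a term for training violations, they bound the false coverage rate (FCR) by

$$
\frac{C_tk}{n_t}+\sqrt{\frac{d_2k}{n_t}}. \tag{1}
$$

Here $n_t$ is the size of the treatment group, $d_\alpha$ is the exponentiated Rényi divergence of order $\alpha$ between the population and that group, and $C_t=d_\infty$.

They also observe that a decision maker may care about the mean, the mean square or the maximum of the interval width. This choice does not appear in (1). Yet a physician who cares about the mean can give a large margin to a few patients and a small one to the rest. We therefore let the margin $\Gamma$ vary subject to a budget $\|\Gamma\|_p\le\gamma$, and ask how closely one can approach the best FCR in the class. Table 1 gives the answer.

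| Budget on the margin | Some bounds in the class are never violated | Arbitrary outcomes |
|---|---|---|
| mean ($p=1$) | $d_{3/2}k/n_t$ | $d_{3/2}k/n_t$ |
| root mean square ($p=2$) | $d_2k/n_t$ | $d_2k/n_t$ |
| $2<p<\infty$ | $d_{1+p/2}k/n_t$ | $\min\{(d_2k/n_t)^{\frac{p}{2p-2}},\ d_2k^{p/2}/n_t\}$ |
| maximum ($p=\infty$) | $C_tk/n_t$ | $\sqrt{d_2k/n_t}$ |

*Table 1. Minimax expected excess FCR, up to constants depending on $p$, for known propensity scores, atomless covariates, $k\ge2^{14}C_t$ and large enough $n_t$. The worst case is over feature maps, classes and outcomes.*

Our contributions are the following. (i) We prove the lower bounds in Table 1 for arbitrary interval estimators and for each fixed propensity score. The last row shows that each term of (1) is an exact rate for margins capped at $\gamma$. (ii) We construct an estimator that attains the right-hand column with no logarithmic factors and no assumptions on the outcomes. For $p\le2$, misspecification thus costs only a constant factor. (iii) We show that a simple projection method attains the left-hand column for closed convex classes.

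## 2. Related work

The closest work is that of Makar et al. (2020), whose guarantee builds on the importance weighting bounds of Cortes et al. (2010). It holds with high probability, whereas ours are in expectation, and it comes without a lower bound. For $p=\infty$, an upper bound of order $\sqrt{d_2k/n_t}$ on the excess FCR also follows from standard margin arguments (Koltchinskii & Panchenko, 2002). We do not claim that entry as a new upper bound.

Weighted conformal prediction gives valid counterfactual intervals (Tibshirani et al., 2019; Lei & Candès, 2021). Other work competes with the shortest intervals in a class, with or without covariate shift (Ge et al., 2024; Gao et al., 2025; Srinivas, 2025). Its coverage slack comes from uniform convergence and is of order $n^{-1/2}$ or larger. Isaev et al. (2026) prove lower bounds of order $\sqrt{d_2K/n}$ on the conditional coverage error of calibrating $K$ thresholds, on specially constructed covariate distributions. We study a different quantity, the excess FCR relative to an infinite-dimensional class, and identify when both the square root and $d_2$ can be avoided. Ma et al. (2023) give minimax rates under covariate shift for kernel estimation of the conditional mean.

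Our upper bound is inspired by fast rates for classification with abstention (Bousquet & Zhivotovskiy, 2021; Neu & Zhivotovskiy, 2020). Widening an interval plays the role of abstaining. Those results concern finite, VC or Littlestone classes, and have logarithmic factors for infinite classes. Here we must also decide how far to widen, respect a budget, and handle weights of many magnitudes. We borrow random playout from Cesa-Bianchi & Shamir (2011) and Rakhlin et al. (2012).

Finally, larger margins for rare groups are familiar in imbalanced classification (Cao et al., 2019; Lu et al., 2022). Our projection method is a passive-aggressive algorithm (Crammer et al., 2006).

## 3. Background

We observe $n$ i.i.d. units $(X_i,T_i,Y_i)$ with covariates $X$, a binary treatment $T$ and real potential outcomes $Y(0),Y(1)$. We fix $t\in\{0,1\}$ and seek bounds on $Y(t)$.

**Assumption 1.** Treatment is ignorable, $(Y(0),Y(1))\perp T\mid X$. Outcomes are consistent, $Y=Y(T)$. The inverse propensity score $w(x)=1/\Pr(T=t\mid X=x)$ is bounded and known.

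Let $\pi_t=\Pr(T=t)$, and let $n_t=n\pi_t$ be the expected group size. For $\alpha>1$,

$$
d_\alpha=\pi_t\big(\mathbb E\,w(X)^{\alpha-1}\big)^{1/(\alpha-1)},\qquad C_t=d_\infty=\pi_t\operatorname{ess\,sup}w .
$$

These numbers are at least 1 and are nondecreasing in $\alpha$.

**Definition 1.** A *kernel class* consists of a Hilbert-valued feature map with $\|\phi(x)\|\le r$, two fixed offsets $\rho_l,\rho_u$, and any nonempty set $\Theta$ of pairs $\theta=(\theta_l,\theta_u)$ with $\|\theta_l\|,\|\theta_u\|\le A$. A pair defines the bounds

$$
I_\theta(x)=\big[\langle\theta_l,\phi(x)\rangle+\rho_l,\ \langle\theta_u,\phi(x)\rangle+\rho_u\big].
$$

We write $I_\theta^{+v}(x)$ for this interval with both ends moved outwards by $v$. The class $\mathcal F_B$ consists of all pairs with $\theta_l=\theta_u$, with offsets $\rho_l=0$ and $\rho_u=B$. Its intervals have width $B$.

An *estimator* maps the sample, the covariates $X$ of a new unit and internal randomness to an interval $\hat I$ of width $\mathrm{IW}$. Its false coverage rate is $\mathrm{FCR}(\hat I)=\Pr[Y(t)\notin\hat I]$, and its *excess* FCR is $\mathrm{FCR}(\hat I)-\inf_\theta\mathrm{FCR}(I_\theta)$. Probabilities and norms $\|\cdot\|_p$ are taken over all sources of randomness. We assume throughout that the selections made by our estimators are measurable.

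**Definition 2.** With $k=(rA/\gamma)^2$, let

$$
\mathcal E_p=\begin{cases}
d_{1+p/2}\,k/n_t, & 1\le p\le2,\\[2pt]
\min\big\{(d_2k/n_t)^{p/(2p-2)},\ d_2k^{p/2}/n_t\big\}, & 2<p<\infty,\\[2pt]
\sqrt{d_2k/n_t}, & p=\infty .
\end{cases}
$$

## 4. Limits on the generalization of bounds on potential outcomes

Widening a member of $\mathcal F_B$ by a margin with $\|\Gamma\|_p\le\gamma$ gives an interval satisfying

$$
\|(\mathrm{IW}-B)_+\|_p\le2\gamma. \tag{2}
$$

Our lower bounds apply to every estimator that satisfies (2), whatever its form. The estimator may know the joint distribution of $(X,T)$.

### 4.1 Arbitrary outcomes

**Theorem 1.** *Fix an atomless distribution of $X$, a propensity score satisfying Assumption 1, and $p\in[1,\infty]$. Let $B\ge0$, with $B\ge rA$ if $2<p<\infty$. Suppose that*

$$
k\ge2^{14}C_t\qquad\text{and}\qquad n_t\ge2kC_t^2/d_2 .
$$

*Then there are a feature map and a finite family of outcome distributions with the following property. Every estimator that satisfies (2) throughout the family has, under some member, excess FCR at least $c_p\mathcal E_p$ relative to $\mathcal F_B$. The constant $c_p>0$ depends only on $p$.*

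All proofs are in the supplement. **Remarks:**

1. A constant margin $\gamma$ satisfies (2) with $p=\infty$. No way of fitting or reweighting the bounds can therefore improve on $\sqrt{d_2k/n_t}$ with such a margin. This remains true when $B=0$, so keeping the two bounds close to each other does not help in the worst case.

2. The divergences can be far apart. Suppose that the propensity score is $1/(2M)$ on a fraction $M^{-1/2}$ of patients and $1/2$ on the rest, with $M\ge4$. Then $d_{3/2}\le4$, $d_2\asymp\sqrt M$ and $C_t\asymp M$. For large $k$ and small $\varepsilon$, reaching excess FCR $\varepsilon$ takes of order $k/\varepsilon$, $\sqrt Mk/\varepsilon$ and $\sqrt Mk/\varepsilon^2$ samples for $p=1,2,\infty$, respectively. Sufficiency follows from Theorem 3 below.

3. The proof uses two obstacles. For $p\le2$, the outcome jumps on a few small groups of patients who were never seen under treatment $t$. The jumps have height proportional to $\sqrt{w}$, which produces $d_{1+p/2}$. For $p>2$, each group has two candidate intervals whose coverage is nearly equal. Occasionally reporting both repairs the loss, but rare large margins become expensive as $p$ grows.

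### 4.2 Bounds that are never violated

When the class contains perfect bounds, the second obstacle disappears.

**Theorem 2.** *Let Assumption 1 hold and let $p\in[1,\infty]$.*

*(a) Suppose that $\Theta$ is closed and convex and contains a pair with zero FCR. There is a randomized $\hat\theta\in\Theta$, depending only on the sample, such that the margin*

$$
\Gamma(x)=\gamma\sqrt{\pi_tw(x)/d_{1+p/2}}
$$

*gives $\|\Gamma\|_p=\gamma$ and $\mathrm{FCR}(I_{\hat\theta}^{+\Gamma})\le8\,d_{1+p/2}k/n_t$.*

*(b) Let $X$ be atomless, $B\ge0$ and $k\ge2^{14}C_t$. For all large enough $n$, there are a feature map and a finite family of outcome distributions, each admitting zero FCR in $\mathcal F_B$, such that every estimator satisfying (2) throughout the family has $\mathrm{FCR}\ge2^{-18}d_{1+p/2}k/n_t$ under some member.*

## 5. Learning bounds with an optimal margin

We now match Theorem 1. The decision maker may also specify a loss $\ell(x,\theta)\in[0,1]$, such as a truncated multiple of the width or squared width of $I_\theta(x)$. Taking $\ell=0$ gives the excess FCR.

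**Theorem 3.** *Let Assumption 1 hold. Fix any kernel class, any such loss, $p\in[1,\infty]$ and $0<\gamma\le rA$. There is a randomized estimator that, given $w$ and the number $\mathbb E\,w(X)^{\min(p,2)/2}$, returns for the new unit a pair $\hat\theta\in\Theta$ and a margin $\Gamma$ with $\|\Gamma\|_p\le\gamma$ and*

$$
\mathbb E\,\ell(X,\hat\theta)+\mathrm{FCR}\big(I_{\hat\theta}^{+\Gamma}\big)\ \le\ \inf_{\theta\in\Theta}\big\{\mathbb E\,\ell(X,\theta)+\mathrm{FCR}(I_\theta)\big\}+c_p'\,\mathcal E_p .
$$

*This holds for every $n$ and every outcome distribution, and $c_p'$ depends only on $p$.*

### 5.1 The estimator

Rescale so that $r=A=1$. We pool the new unit with the training units from both treatment groups, and sort these $m=n+1$ units so that $w_1\ge\dots\ge w_m$, breaking ties at random. We visit them in this order and issue an interval for each before reading its treatment or outcome. The output is the interval issued to the new unit.

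For now, let $\Theta$ be a finite family in a Euclidean space. The supplement reduces the general case to this one. Write

$$
\ell_i(\theta)=\ell(X_i,\theta),\qquad M_i(\theta)=\mathbf 1\{Y_i(t)\notin I_\theta(X_i)\},\qquad O_i=\mathbf 1\{T_i=t\}.
$$

The product $O_iM_i$ is observed. The procedure takes scales $s_i>0$ as input and sets $\Lambda=(\sum_iw_i/s_i^2)^{1/2}$. For a score $H:\Theta\to\mathbb R$ and a number $w\ge1$, define

$$
V_w(H)=\max_\mu\Big\{\mathbb E_{\theta\sim\mu}H(\theta)+w\,\mathrm{MI}\big(\theta;\ \theta+\sqrt{w/\Lambda}\,Z\big)\Big\}. \tag{3}
$$

Here $\mu$ ranges over distributions on $\Theta$, $Z$ is an independent standard Gaussian vector, and MI is mutual information in nats. Define also the random linear scores

$$
g_i(\theta)=1000\,\epsilon_i\frac{\sqrt{w_i}}{s_i}\langle\theta_{b_i},\phi(X_i)\rangle,
$$

where $\epsilon_i\in\{\pm1\}$ and $b_i\in\{l,u\}$ are independent and uniform.

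Rounds are grouped into phases. Let $L_i$ be the sum of $\ell_{i'}+O_{i'}w_{i'}M_{i'}$ over the rounds $i'<i$ of the current phase. Round $i$ has four steps.

1. Draw fresh scores $g_{i+1},\dots,g_m$ and set $H=-L_i+\sum_{i'>i}g_{i'}$.
2. Let $\mu$ attain $V_{w_i}(H-\ell_i)$, and draw $\hat\theta_i\sim\mu$.
3. Let $Q$ be the law of $\theta+\sqrt{w_i/\Lambda}\,Z$ for $\theta\sim\mu$. For an independent $\tilde\theta\sim Q$, let $R=\max_{b\in\{l,u\}}|\langle\tilde\theta_b-\hat\theta_{i,b},\phi(X_i)\rangle|$. Draw $\Gamma^0$ so that
$$
\Pr(\Gamma^0\ge v\mid\hat\theta_i)=\min\{1,\ 54\Pr(R\ge v\mid\hat\theta_i)\}\qquad\text{for all }v\ge0 .
$$
4. Issue $\hat\theta_i$ with the margin $\Gamma_i=\min\{\Gamma^0,s_i,2\}$.

Phase $j=0,1,\dots$ runs these steps with $2^{-j}s_i$ and $2^j\Lambda$ in place of $s_i$ and $\Lambda$. Let $\kappa=2000$. The phase ends after the first round in which its spending,

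$$
G_j=4^j\sum_{i\in\text{phase }j}\Gamma_i^2/s_i^2,
$$

reaches $2^{j+1}\kappa\Lambda$.

### 5.2 Properties

**1. Sorting avoids a logarithm.** A unit of weight $w$ can change the score by $w$, so it needs the potential $V_w$. This potential is monotone in $w$. Visiting units in decreasing order therefore pays for the norm of $\theta$ once, rather than once for each magnitude of weight.

**2. Wide intervals pay for themselves.** A large margin is likely only when $\mu$ is spread out at $X_i$. Removing $g_i$ from the score then lowers the potential by enough to cover the cost. The phases turn this credit into a hard budget.

**3. The order $3/2$ persists when all width is charged.** The margin need not be given to the estimator for free. Fix $\omega>0$ and let $J(\hat I)=\mathrm{FCR}(\hat I)+\mathbb E[\mathrm{IW}]/\omega$.

**Corollary 1.** *Fix an atomless distribution of $X$ and a propensity score satisfying Assumption 1. For all large enough $n$, the minimax value of $J(\hat I)-\inf_\theta J(I_\theta)$, over non-crossing kernel classes and all outcome distributions, is within absolute constant factors of*

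$$
\Big(\frac{r^2A^2\,d_{3/2}}{\omega^2n_t}\Big)^{1/3}.
$$

## 6. Conclusion

The norm in which a decision maker limits the margin determines both the rate of learning and the relevant measure of overlap. Up to $p=2$, the excess FCR is of order $1/n$ and the Rényi order is $1+p/2$. Beyond $p=2$, the order stays fixed and misspecification becomes costly.

Our guarantees are in expectation and assume known propensity scores. The estimator of Theorem 3 optimizes over a net that can be exponentially large, and its constants are not practical. Its pair $\hat\theta$ depends on the new unit. It therefore handles pointwise restrictions and additive penalties, but it need not inherit a hard constraint on the average width of the class. We leave these extensions open.

# Supplement

We rescale features, coefficients and outcomes so that $r=A=1$ and $k=\gamma^{-2}$. Let $W=\operatorname{ess\,sup}w$. In the lower bounds, the other potential outcome is identically zero, $\Delta=(\mathrm{IW}-B)_+$, and $\mathbf e_1,\mathbf e_2,\dots$ are orthonormal vectors.

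## A. Proof of Theorem 1

We treat the two obstacles in turn.

**Lemma A1.** *Let $X$ be atomless, $1\le p<\infty$, $B\ge0$ and $d=d_{1+p/2}$. Suppose that $k\ge2^{14}C_t$ and $n_t\ge kd(2C_t/d)^{p/2}$. There are a feature map, a number $\varepsilon$ with*

$$
2^{-17}dk/n_t\le\varepsilon\le2^{-8}dk/n_t,
$$

*and a prior on finitely many outcome distributions, each admitting zero FCR in $\mathcal F_B$, such that every estimator satisfies, on average over the prior,*

$$
\mathrm{FCR}(\hat I)+\varepsilon\,\mathbb E\big(\Delta/(2\gamma)\big)^p\ge2\varepsilon . \tag{4}
$$

*Proof.* Let $D=(\mathbb Ew^{p/2})^{2/p}$. Then $D/n=d/n_t$, $W/D\le C_t$ and $n\ge kD(2W/D)^{p/2}$.

*Cells.* For each integer $i\ge0$ with $2^i\le W$, cut the stratum $\{2^i\le w<2^{i+1}\}$ into as many disjoint cells of probability $2^i/(2n)$ as possible. Number all the cells by $j$. Let $W_j$ be the level $2^i$ of cell $j$, and let $m_j=W_j/(2n)$ be its probability.

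The leftover set has probability at most $W/n$. It contributes at most

$$
\frac{W^{1+p/2}}{n}\le\frac{W}{kD}D^{p/2}\le\frac12D^{p/2}
$$

to $\mathbb Ew^{p/2}$. Hence $S=\sum_jm_jW_j^{p/2}$ satisfies $\frac12(D/2)^{p/2}\le S\le D^{p/2}$.

*Parameters.* Define $h$ by $h^pS=8(2\gamma)^p$. Since $p\ge1$, we have $4/(kD)\le h^2\le2^{11}/(kD)$. Set

$$
\varepsilon=\frac1{64nh^2},\qquad h_j=h\sqrt{W_j},\qquad q_j=\varepsilon\Big(\frac{h_j}{2\gamma}\Big)^p=\frac{8\varepsilon W_j^{p/2}}{S}.
$$

Then $\varepsilon$ is in the stated range. Also $h_j^2\le2^{11}C_t/k\le1/2$ and $q_j\le16\varepsilon(2W/D)^{p/2}\le1/16$. Finally,

$$
\sum_jm_jq_j=8\varepsilon,\qquad \sum_jq_jh_j^2=2nh^2\sum_jm_jq_j=\frac14 .
$$

*Prior.* Draw independent bits $b_j\sim\mathrm{Bernoulli}(q_j)$ and condition on $\sum_jb_jh_j^2\le1$. On cell $j$, set $\phi=\mathbf e_j$ and $Y(t)=b_j(B+h_j)$. On the leftover set, let $\phi=0$ and $Y(t)=0$. The coefficient vector $\sum_jb_jh_j\mathbf e_j$ has norm at most 1 and gives zero FCR.

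*Risk.* Let $E_j$ be the event that no training unit in cell $j$ received treatment $t$, and that $\sum_{i\ne j}b_ih_i^2\le1/2$. The first condition has probability at least $1-nm_j/W_j=1/2$. By Markov's inequality, $\sum_ib_ih_i^2\le1/2$ has probability at least $1/2$ before conditioning, and conditioning only increases this probability. The two conditions are independent, so $\Pr(E_j)\ge1/4$.

Suppose that $E_j$ holds and the new unit lies in cell $j$. Condition on all covariates and treatments, the other bits and the internal randomness. The interval is then fixed. Both values of $b_j$ satisfy the norm constraint, so $b_j$ is still $\mathrm{Bernoulli}(q_j)$.

If the interval contains both $0$ and $B+h_j$, then $\varepsilon(\Delta/(2\gamma))^p\ge q_j$. Otherwise it misses with probability at least $q_j$. The left side of (4) is therefore at least $\frac14\sum_jm_jq_j=2\varepsilon$. ∎

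For $p\le2$ we have $d(2C_t/d)^{p/2}\le2C_t\le2C_t^2/d_2$, so the lemma applies under the assumptions of Theorem 1. Combining (2) and (4) gives an average FCR of at least $\varepsilon$. This proves the theorem for $p\le2$. The remaining case uses Assouad's method.

**Lemma A2.** *Theorem 1 holds for $2<p\le\infty$.*

*Proof.* Let $D=\mathbb Ew$ and $z=kD/n=d_2k/n_t$. The assumptions give $z\le(D/W)^2$ and $96^2/k<1/C_t\le D/W$. Set

$$
\zeta=\max\{z,(96^2/k)^{p-1}\}\le1,\qquad \alpha=z/\zeta,\qquad \xi_0=\zeta^{1/(2p-2)}/48 .
$$

For $p=\infty$, we read all such expressions as limits, so that $\zeta=z$, $\alpha=1$ and $\xi_0=1/48$.

The integer $K=\lfloor k\xi_0^2/4\rfloor$ is at least 1. Let

$$
h=K^{-1/2},\qquad \xi=2\gamma/h\in[\xi_0/\sqrt2,\ \xi_0],\qquad \eta^2=\frac{K}{8\alpha nD}=\frac{\xi^2\zeta}{32D^2}.
$$

Since $\xi^2\zeta\le\zeta^{p/(p-1)}\le\max\{z,(96^2/k)^p\}\le(D/W)^2$, we have $\eta W\le1/2$.

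*Prior.* Partition the covariate space into $K$ cells, each with $\mathbb E[w\mathbf 1_{\rm cell}]=D/K$. Draw independent uniform signs $\sigma_j$. For $x$ in cell $j$, let $\phi(x)=\mathbf e_j$ and

$$
Y(t)=\begin{cases}
B+h&\text{with probability }\alpha(1+\sigma_j\eta w(x))/2,\\
0&\text{with probability }\alpha(1-\sigma_j\eta w(x))/2,\\
B&\text{with probability }1-\alpha .
\end{cases}
$$

The vector $h\sum_{j:\sigma_j=1}\mathbf e_j$ has norm at most 1. It gives the interval $[h,B+h]$ when $\sigma_j=1$, and $[0,B]$ otherwise. If $\alpha<1$, then $p<\infty$ and $B\ge1\ge h$, so both intervals contain $B$. These bounds therefore miss at $x$ with probability $\alpha(1-\eta w(x))/2$.

*Risk.* Given an estimator, let $\hat\sigma=1$ if $B+h\in\hat I$, and $\hat\sigma=-1$ otherwise. For $x$ in cell $j$, the miss probability of $\hat I$ exceeds that of these bounds by at least

$$
\alpha\big(\eta w(x)\mathbf 1\{\hat\sigma\ne\sigma_j\}-\mathbf 1\{\Delta\ge h\}\big).
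$$

Indeed, if $\Delta<h$, the interval cannot contain both $0$ and $B+h$. If $\Delta\ge h$, the difference is at least $-\alpha/2\ge\alpha(\eta w(x)-1)$.

For $0\le a\le1/2$, the KL divergence between the Bernoulli laws with means $(1\pm a)/2$ is $a\log\frac{1+a}{1-a}\le4a^2$. The KL divergence between two laws of the sample that differ only in $\sigma_j$ is thus at most

$$
n\,\mathbb E\big[\mathbf 1_{\text{cell }j}\,w^{-1}\cdot4\alpha\eta^2w^2\big]=4n\alpha\eta^2D/K=1/2 .
$$

By Pinsker's inequality, their total variation distance is at most $1/2$. Hence $\Pr(\hat\sigma\ne\sigma_j\mid X=x)\ge1/4$.

By (2) and Markov's inequality, $\Pr(\Delta\ge h)\le\xi^p\le\xi\sqrt\zeta/48$. For $p=\infty$ this probability is zero. Also $\eta D/4\ge\xi\sqrt\zeta/24$. The average excess FCR is therefore at least

$$
\alpha\xi\sqrt\zeta/48\ \ge\ 2^{-12}\alpha\zeta^{p/(2p-2)} .
$$

For $p=\infty$, the right side is $2^{-12}\sqrt z$. For finite $p$, it equals $2^{-12}\min\{z^{p/(2p-2)},\ z(k/96^2)^{p/2-1}\}$, which is at least $c_p\mathcal E_p$. ∎

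## B. Proof of Theorem 2

(a) Let $\theta^*$ have zero FCR. Start from any $\theta^1\in\Theta$ and visit the sample in its original order. If $T_i=t$, let $\theta^{i+1}$ be the projection of $\theta^i$ onto $\{\theta\in\Theta:Y_i\in I_\theta(X_i)\}$. This set is closed and convex, and it almost surely contains $\theta^*$. If $T_i\ne t$, let $\theta^{i+1}=\theta^i$.

Let $v_i\ge0$ be the smallest margin with which $\theta^i$ covers $Y_i(t)$. When $T_i=t$, the projection moves by at least $v_i$. Therefore

$$
\mathbf 1\{T_i=t\}\,v_i^2\le\|\theta^i-\theta^*\|^2-\|\theta^{i+1}-\theta^*\|^2 .
$$

Summing and using ignorability gives $\sum_i\mathbb E[v_i^2/w(X_i)]\le\|\theta^1-\theta^*\|^2\le8$.

Choose $\hat\theta$ uniformly from $\theta^1,\dots,\theta^n$, and put $D=d_{1+p/2}/\pi_t$. The margin $\Gamma=\gamma\sqrt{w/D}$ has $\|\Gamma\|_p=\gamma$. Since unit $i$ is independent of $\theta^i$, Markov's inequality gives

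$$
\mathrm{FCR}=\frac1n\sum_i\Pr\big(v_i^2>\gamma^2w(X_i)/D\big)\le\frac{8kD}{n}=\frac{8d_{1+p/2}k}{n_t}.
$$

(b) For finite $p$, apply Lemma A1 and (2). For $p=\infty$, choose a finite $p'$ with $d_{1+p'/2}\ge C_t/2$. Condition (2) for $p=\infty$ implies (2) for $p'$, so we may apply the lemma with $p'$. ∎

## C. Proof of Theorem 3

We first study the potential, then a single round, and then the whole sequence. The last step chooses the scales.

**Lemma A3.** *Let $\mu$ attain $V_w(H)$, and let $Q$ be the law of $\theta+\sqrt{w/\Lambda}\,Z$ for $\theta\sim\mu$. Then:*

*(a) $\max H\le V_w(H)\le\max H+\Lambda$.*

*(b) $V_w(H)$ is nondecreasing in $w$.*

*(c) For every $h:\Theta\to\mathbb R$, we have $V_w(H+h)-V_w(H)\ge w\log\mathbb E_\mu e^{h/w}$.*

*(d) If $\tilde h$ is bounded and $h(\theta)\le\mathbb E\,\tilde h(\theta+\sqrt{w/\Lambda}\,Z)$ for all $\theta\in\Theta$, then $V_w(H+h)-V_w(H)\le w\log\mathbb E_Qe^{\tilde h/w}$.*

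*Proof.* Let $N_\theta$ be the law of $\theta+\sqrt{w/\Lambda}\,Z$ for fixed $\theta$. The mutual information lies between $0$ and $\mathbb E\,\mathrm{KL}(N_\theta\|N_0)=\Lambda\mathbb E\|\theta\|^2/(2w)\le\Lambda/w$. This gives (a).

For a random vector with finite second moment, the function $a\mapsto\mathrm{MI}(\theta;\sqrt a\,\theta+Z)$ is concave on $[0,\infty)$ and vanishes at zero (Guo et al., 2005). Its ratio to $a$ is therefore nonincreasing. Taking $a=\Lambda/w$ gives (b).

For the rest we use the classical optimality conditions for channel capacity. Let $F$ be the objective in (3), and let $\Psi(\theta)=H(\theta)+w\,\mathrm{KL}(N_\theta\|Q)$. For any $\mu'$, with $Q'=\mathbb E_{\mu'}N_\theta$,

$$
F(\mu')=\mathbb E_{\mu'}\Psi-w\,\mathrm{KL}(Q'\|Q). \tag{5}
$$

In particular, $\mathbb E_\mu\Psi=V_w(H)$. For $\mu'=(1-a)\mu+a\delta_\theta$, we have $\mathrm{KL}(Q'\|Q)\le a^2\chi^2(N_\theta\|Q)$. This $\chi^2$ divergence is finite because $Q$ dominates a positive multiple of a Gaussian with the same covariance. Letting $a\downarrow0$, optimality of $\mu$ gives $\Psi(\theta)\le V_w(H)$ for every $\theta$. Equality must then hold on the support of $\mu$.

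For (c), take $\mu'\propto\mu e^{h/w}$. By (5) and data processing,

$$
V_w(H+h)\ge V_w(H)+\mathbb E_{\mu'}h-w\,\mathrm{KL}(\mu'\|\mu)=V_w(H)+w\log\mathbb E_\mu e^{h/w}.
$$

For (d), equation (5) shows that every $\mu'$ satisfies

$$
F(\mu')+\mathbb E_{\mu'}h\le V_w(H)+\mathbb E_{Q'}\tilde h-w\,\mathrm{KL}(Q'\|Q).
$$

The Gibbs variational inequality bounds the last two terms by $w\log\mathbb E_Qe^{\tilde h/w}$. ∎

In the next two lemmas we condition on the sorted covariates and potential outcomes. By ignorability, the $O_i$ are then independent with means $1/w_i$.

**Lemma A4.** *Consider one round, with $s$ and $\Lambda$ denoting the values used in its phase. Fix the score $H$, drop the index $i$, and write $V=V_w$. Let $\mathrm{miss}$ indicate that the issued interval does not contain $y=Y(t)$. Then*

$$
\mathbb E\Big[\ell(\hat\theta)+\mathrm{miss}+\frac{\Gamma^2}{s^2}\Big]\le\mathbb E_gV(H+g)-\mathbb E_OV(H-\ell-OwM)+\frac{216\,w}{\Lambda s^2}.
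$$

*Proof.* Let $H'=H-\ell$, $\psi_b(\theta)=\langle\theta_b,\phi(X)\rangle$ and $S=\mathrm{Var}_\mu\psi_l+\mathrm{Var}_\mu\psi_u$. Let $\mathrm{miss}'$ indicate a miss with the margin $\min\{\Gamma^0,2\}$.

*Coverage.* We claim that

$$
\mathbb E\,\mathrm{miss}'\le\frac{V(H')-V(H'-wM)}{w}=V(H')-\mathbb E_OV(H'-OwM). \tag{6}
$$

If no member of $\Theta$ covers $y$, then $M\equiv1$ and the right side equals 1.

Otherwise, the smallest margin $v$ with which $\hat\theta$ covers $y$ is at most 2. Let $a=Q\{\tilde\theta:y\in I_{\tilde\theta}(X)\}$. Whenever $\tilde\theta$ covers $y$, we have $R\ge v$. Step 3 therefore gives $\mathbb E\,\mathrm{miss}'\le(1-54a)_+$.

If $\theta$ covers $y$, then so does its Gaussian perturbation with probability at least $1/4$, because the two ends receive independent symmetric noise. We can thus apply Lemma A3(d) with $h=-wM$ and $\tilde h(\tilde\theta)=-w+4w\mathbf 1\{y\in I_{\tilde\theta}(X)\}$. This gives

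$$
\frac{V(H')-V(H'-wM)}{w}\ge1-\log\big(1+(e^4-1)a\big)\ge1-54a .
$$

The left side is also nonnegative, which proves (6).

*Margin.* Integrating the tail in step 3 gives $\mathbb E(\Gamma^0)^2\le54\,\mathbb ER^2\le108(S+w/\Lambda)$. Also $\mathrm{miss}\le\mathrm{miss}'+\mathbf 1\{\Gamma^0>s\}$. Both this indicator and $\Gamma^2/s^2$ are at most $\min\{1,(\Gamma^0/s)^2\}$. By Jensen's inequality,

$$
\mathbb E\Big[\mathrm{miss}+\frac{\Gamma^2}{s^2}\Big]\le\mathbb E\,\mathrm{miss}'+2\min\Big\{1,\frac{108S}{s^2}\Big\}+\frac{216\,w}{\Lambda s^2}. \tag{7}
$$

*Credit.* Let $\bar\mu\propto\mu e^{\ell/w}$. Since $0\le\ell/w\le1$, we have $\bar\mu\ge\mu/e$, and hence $\mathrm{Var}_{\bar\mu}\ge\mathrm{Var}_\mu/e$. Lemma A3(c) and Jensen's inequality give

$$
V(H+g)-V(H')\ge w\log\mathbb E_\mu e^{(\ell+g)/w}\ge\mathbb E_\mu\ell+w\log\mathbb E_{\bar\mu}e^{g/w}.
$$

For a bounded random variable $\psi$ with an independent copy $\psi'$,

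$$
\log\mathbb Ee^{\beta\psi}+\log\mathbb Ee^{-\beta\psi}=\log\mathbb E\cosh\big(\beta(\psi-\psi')\big)\ge\log(1+\beta^2\mathrm{Var}\,\psi).
$$

Apply this with $\beta=1000/(s\sqrt w)$, and average over the four values of $g$. Using $w\log(1+x/w)\ge\log(1+x)$ for $w\ge1$, we obtain

$$
\mathbb E_g\,w\log\mathbb E_{\bar\mu}e^{g/w}\ge\frac14\sum_b\log\Big(1+\frac{10^6\,\mathrm{Var}_\mu\psi_b}{es^2}\Big)\ge\frac14\log\Big(1+\frac{10^6S}{es^2}\Big).
$$

Now $10^6/e\ge108(e^8-1)$, and concavity gives $\log(1+(e^8-1)x)\ge8\min\{1,x\}$ for $x\ge0$. Thus

$$
\mathbb E_gV(H+g)-V(H')\ge\mathbb E_\mu\ell+2\min\{1,108S/s^2\}. \tag{8}
$$

Combining (6), (7) and (8) proves the lemma. ∎

**Lemma A5.** *For every $\theta^*\in\Theta$, the procedure satisfies*

$$
\mathbb E\sum_{i=1}^m\big[\ell_i(\hat\theta_i)+\mathrm{miss}_i-\ell_i(\theta^*)-M_i(\theta^*)\big]\le\kappa\Lambda .
$$

*Moreover, it always satisfies $\Gamma_i\le\min\{s_i,2\}$ and $\sum_i\Gamma_i^2/s_i^2\le4\kappa\Lambda+2$.*

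*Proof.* Consider phase $j$, and let $P_j$ be the probability that it starts. Using the parameters of this phase and the convention $w_{m+1}=1$, define

$$
U_i=\mathbb E_{g_i,\dots,g_m}V_{w_i}\Big(-L_i+\sum_{i'\ge i}g_{i'}\Big).
$$

We use this definition for each round of the phase and also just after its last round, before $L_i$ is reset.

Average Lemma A4 over the fresh scores, and use Lemma A3(b) with $w_{i+1}\le w_i$. Conditionally on the history before a round $i$ of the phase, we get

$$
\mathbb E\big[\ell_i(\hat\theta_i)+\mathrm{miss}_i+4^j\Gamma_i^2/s_i^2\big]\le U_i-\mathbb E\,U_{i+1}+216\cdot2^j\frac{w_i}{\Lambda s_i^2}. \tag{9}
$$

The last terms sum to at most $216\cdot2^j\Lambda$.

At the start of the phase, $L_i=0$. The sum of the random scores is a linear functional whose mean squared norm is at most $(1000\cdot2^j\Lambda)^2$. Since $\|\theta\|\le\sqrt2$, Lemma A3(a) bounds the initial value of $U$ by $(1+1000\sqrt2)2^j\Lambda$. At the end of the phase, the same lemma gives $U\ge-L(\theta^*)$, because the random scores have mean zero.

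Whether round $i$ belongs to phase $j$ is determined by the earlier rounds. We may therefore multiply (9) by the indicator of this event, take expectations and sum. For the same reason, we may replace $O_iw_i$ by its mean, 1, in the expectation of $L(\theta^*)$.

Let $\mathrm{Reg}_j$ be the part of the sum in the lemma that comes from phase $j$. Set $\mathrm{Reg}_j=G_j=0$ if the phase never starts. Since $217+1000\sqrt2\le\kappa$, we obtain

$$
\mathbb E\,\mathrm{Reg}_j+\mathbb E\,G_j\le2^j\kappa\Lambda P_j .
$$

Phase $j+1$ starts only if $G_j\ge2^{j+1}\kappa\Lambda$. Hence $\mathbb E\,\mathrm{Reg}_j\le\kappa\Lambda(2^jP_j-2^{j+1}P_{j+1})$. There are at most $m$ phases, and these bounds sum to $\kappa\Lambda$.

Each round adds at most 1 to $G_j$, so $G_j\le2^{j+1}\kappa\Lambda+1$. It follows that

$$
\sum_i\Gamma_i^2/s_i^2=\sum_j4^{-j}G_j\le4\kappa\Lambda+4/3 .
$$

The bound on each $\Gamma_i$ follows from step 4. ∎

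We can now prove the theorem.

**Reduction to a finite class.** Given the $m$ sorted covariates, the values of the two bounds and of the loss form a bounded subset of $\mathbb R^{3m}$ as $\theta$ varies. Choose a finite subfamily that approximates every $\theta$ at all $m$ units, within $\gamma/2$ in both bounds and within $1/m$ in the loss. Project its coefficients onto the span of the $m$ feature vectors. This preserves the bounds at these units and does not increase norms. Each member keeps its original loss.

Run the procedure on this family, with both offsets moved outwards by $\gamma/2$ and with $s_i=s(X_i)$ for a function $s$ chosen below. Every original interval is contained in the widened interval of its approximant. If the new unit receives the margin $\Gamma'$, we return the corresponding original pair with the margin $\Gamma=\Gamma'+\gamma/2$. It remains to ensure $\|\Gamma'\|_p\le\gamma/2$.

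**From the sequence to the new unit.** For the analysis, give the new unit a treatment and let the procedure run to the end. The interval issued to it uses only the covariates and earlier training units, so it is a valid estimator. By exchangeability, its position is uniform and independent of the sorted list.

Let $\lambda=(\mathbb E[w/s^2]/m)^{1/2}$, so that $\mathbb E\Lambda/m\le\lambda$. Each choice of $s$ below has $\lambda\ge1/m$. Dividing the bounds of Lemma A5 by $m$ shows that the excess in Theorem 3 is at most $\kappa\lambda+1/m\le2\kappa\lambda$, and that

$$
\mathbb E\big(\Gamma'/s(X)\big)^2\le5\kappa\lambda,\qquad \Gamma'\le\min\{s(X),2\}. \tag{10}
$$

**The case $p\le2$.** Let $D=(\mathbb Ew^{p/2})^{2/p}$ and $a=20\kappa k\sqrt{D/m}$. Take

$$
s(x)=a^{-1}\big(w(x)/D\big)^{(2-p)/4}.
$$

Then $\mathbb E[w/s^2]=a^2D$, so $\lambda=20\kappa kD/m$. This is at least $1/m$ because $k,D\ge1$, and it is at most $20\kappa\mathcal E_p$.

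With $q=2p/(2-p)$, read as $\infty$ when $p=2$, we have $\|s(X)\|_q=1/a$. Hölder's inequality and (10) give

$$
\|\Gamma'\|_p^2\le\|\Gamma'/s(X)\|_2^2\,\|s(X)\|_q^2\le\frac{5\kappa\lambda}{a^2}=\frac1{4k}=\frac{\gamma^2}{4}.
$$

**The case $p>2$.** Let $D=\mathbb Ew$ and $z=kD/m$. If $z>1$, then $\mathcal E_p>1$, and any pair with zero margin suffices. Otherwise take the constant scale

$$
s=\gamma z^{-1/(2p-2)}/(20\kappa).
$$

Then $\lambda=20\kappa z^{p/(2p-2)}\ge z\ge1/m$. Since $\Gamma'\le s$, inequality (10) gives

$$
\|\Gamma'\|_p\le s\,(5\kappa\lambda)^{1/p}=\frac{\gamma\,(100\kappa^2)^{1/p}}{20\kappa}\le\frac\gamma2 .
$$

This proves the claim for $p=\infty$, and gives the first term of the minimum in $\mathcal E_p$ for finite $p$.

For the second term, use the scale from the case $p=2$, with $k'=(16k)^{p/2}$ in place of $k$. The excess is at most $40\kappa^2\,4^p\,d_2k^{p/2}/n_t$. Since $\Gamma'\le2$,

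$$
\mathbb E(\Gamma')^p\le2^{p-2}\,\mathbb E(\Gamma')^2\le\frac{2^{p-2}}{4k'}\le(\gamma/2)^p .
$$

The estimator uses whichever of the two scales has the smaller guarantee. ∎

## D. Proof of Corollary 1

Choose $\gamma$ so that $\gamma^3=\omega d_{3/2}/n_t$. Then $\mathcal E_1=\gamma/\omega$, which is the claimed rate. Since $k$ grows as $n^{2/3}$, Theorem 3 and Lemma A1 both apply with $p=1$ for large $n$.

For the upper bound, apply Theorem 3 with $\ell(x,\theta)=\min\{1,|I_\theta(x)|/\omega\}$, where $|I_\theta(x)|$ is the width. When $\ell(X,\hat\theta)=1$, report a single point instead, which costs at most 1. The excess in $J$ is then at most $c_1'\mathcal E_1+2\gamma/\omega$.

For the lower bound, apply Lemma A1 with $B=0$. Under each distribution in the prior, the best bounds have $J=0$. Also $\varepsilon\le2^{-8}\gamma/\omega$, so $\varepsilon/(2\gamma)\le1/\omega$. By (4), the average of $J(\hat I)$ is at least $2\varepsilon\ge2^{-16}\gamma/\omega$. ∎
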